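# A Landau Limit Law for Locally Self-Normalized Change-Point Tests with Vanishing Trimming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The locally self-normalized test of Cheng and Chan maximizes a self-normalized CUSUM ratio over window widths and then averages over locations. Its theory keeps the smallest relative width $\epsilon$ fixed. We determine what happens as $\epsilon\to0$. The statistic grows like $\{\log\log(1/\epsilon)\}^2$, while its fluctuations shrink to the order $\log\log(1/\epsilon)/\log(1/\epsilon)$. They follow the Landau distribution, a totally skewed stable law of index one. A time-varying long-run variance changes neither the limit nor the centering. The resulting test has exact asymptotic level under dependence and heteroskedasticity, and is consistent against polynomially many change points. We also prove a Darling–Erdős theorem, with explicit constants, for the self-normalized score.

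## 1 Introduction

A test of structural stability is most useful when it needs no knowledge of how many change points (CPs) there are or how far apart they lie. The usual device is to compare adjacent stretches of data in local windows. Moving-sum methods use one window width (Eichinger and Kirch, 2018), whereas multiscale scans maximize over all widths and locations (Dümbgen and Spokoiny, 2001; Köhne and Mies, 2025). For time series, both need a bootstrap or an estimate of the long-run variance (LRV).

Self-normalization cancels the LRV instead of estimating it (Lobato, 2001). Shao and Zhang (2010) adapted it to one CP, and Zhang and Lavitas (2018) and Zhao et al. (2022) to several. The locally self-normalized (LSN) statistic of Cheng and Chan (2024) aggregates windows in its own way: it takes a *maximum* over widths but a *mean* over locations. All three multiple-CP procedures discard windows narrower than a fixed fraction $\epsilon$ of the sample. Their guarantees therefore concern well-separated CPs, and their null limits presuppose a constant LRV.

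This paper asks what becomes of the mean of maxima when $\epsilon\to0$. A maximum over many widths suggests a Gumbel limit, and a mean over many locations suggests a Gaussian one. The limit turns out to be the Landau law, which has infinite mean. We show that this law is produced by the aggregation rule itself, and so holds for a whole class of local statistics. We also show that vanishing trimming makes the LSN test valid under a time-varying LRV, at the price of a factor $\log\log(1/\epsilon)$ in the detectable size of a single change.

Section 2 reviews the LSN statistic. Section 3 gives its limiting distribution and power under vanishing trimming. Section 4 states the general limit theorem, with examples. Section 5 compares the results with earlier work and discusses calibration. All proofs are in the Appendix.

## 2 Review of local self-normalization

We observe $X_i=\mu_i+Z_i$, $i=1,\dots,n$, where the $Z_i$ are centered. Under $H_0$ the $\mu_i$ are equal. Under $H_{\ge1}$ they are piecewise constant, with jumps $\Delta_j=\mu_{k_j+1}-\mu_{k_j}$ at $k_1<\dots<k_M$. Put $\pi_j=k_j/n$, $\pi_0=0$ and $\pi_{M+1}=1$.

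The *window* $(t,\delta)$ is the interval $[t-\delta,t+\delta]$, and we call $\delta$ its width. For a function $f$ on this window, let
$$
\begin{aligned}
A_f&=\frac{f(t+\delta)-2f(t)+f(t-\delta)}{\sqrt{2\delta}},\\
(U_f^\pm)^2&=\frac1{\delta^2}\int_0^\delta\Big[f(t\pm s)-f(t)-\frac s\delta\{f(t\pm\delta)-f(t)\}\Big]^2ds,\\
U_f^2&=(U_f^+)^2+(U_f^-)^2,\qquad R_f=|A_f|/U_f .
\end{aligned}\tag{1}
$$
Let $C_n(k)=n^{-1/2}\sum_{i\le k}(X_i-\bar X_n)$ be the CUSUM process. Cheng and Chan's statistic $T_n(k\mid k-d,k+1+d)$ is $R_f^2$ at the window $(k/n,(d+1)/n)$, where $f(i/n)=C_n(i)$ and the integrals are replaced by Riemann sums over the points $i/n$. Indeed, their numerator is $A_f^2/4$ and their self-normalizer is $U_f^2/4$. Their score and test statistic are
$$
T_n(k)=\max_{d\ge\lfloor\epsilon n\rfloor}T_n(k\mid k-d,k+1+d),\qquad 
T_n=\frac{1}{n-2\lfloor\epsilon n\rfloor-1}\sum_{k=\lfloor\epsilon n\rfloor+1}^{n-\lfloor\epsilon n\rfloor-1}T_n(k),\tag{2}
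$$
where only windows contained in the sample are used.

Let $B$ be a two-sided standard Brownian motion. We drop $f$ from the notation when $f=B$. With $\sup\emptyset=0$, define
$$
S_N(f)=\int_0^1\sup_{e^{-N}\le\delta\le t\wedge(1-t)}R_f(t,\delta)^2\,dt,\qquad 
\mathbb T_\epsilon=\frac{S_{\log(1/\epsilon)}}{1-2\epsilon}.\tag{3}
$$
Cheng and Chan proved that $T_n\to\mathbb T_\epsilon$ in distribution under $H_0$, provided that $\epsilon$ is fixed and the noise obeys the invariance principle with a constant LRV.

## 3 Locally self-normalized statistic with vanishing trimming

Put $N=\log(1/\epsilon)$, $\ell=\log N$ and
$$
a_N=\frac{2\ell}{N},\qquad b_N=\ell+\frac52\log\ell-\log\log\ell+\frac12\log\frac{8}{9\pi}.
$$
We begin with a single location. Let $\rho_N=\sup_{1\le\delta\le e^N}R(0,\delta)$. By scaling, the integrand of $S_N$ at $t$ has the law of $\rho^2_{N+\log\{t\wedge(1-t)\}}$.

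**Theorem 1 (Limiting distribution of the score).** *As $N\to\infty$,*
$$
P(\rho_N-b_N\le x)\to\exp(-e^{-x}),\qquad x\in\mathbb R,
$$
*and all moments of $\rho_N-b_N$ converge to those of the Gumbel law.*

The score is thus about $\ell^2$. For the known-variance statistic $A^2$, the theorem of Darling and Erdős (1956) gives $2\ell$ instead. The unusual term $-\log\log\ell$ in $b_N$ appears because a large ratio requires a planar Brownian motion to hit a small disc.

Let $\Lambda$ have the Landau distribution,
$$
Ee^{is\Lambda}=\exp\Big(-\frac\pi2|s|-is\log|s|\Big).
$$
It has a positive density on $\mathbb R$, and $P(\Lambda>x)\sim1/x$. We write $\operatorname{med}$ for any median and $\gamma$ for Euler's constant.

**Theorem 2 (Landau limit).** *As $\epsilon\to0$, we have $(\operatorname{med}\mathbb T_\epsilon)^{1/2}=b_N+\gamma+o(1)$ and*
$$
\frac{\log(1/\epsilon)}{2\log\log(1/\epsilon)}\,\big(\mathbb T_\epsilon-\operatorname{med}\mathbb T_\epsilon\big)\ \xrightarrow{d}\ \Lambda-\operatorname{med}\Lambda .
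$$
*The convergence holds jointly with $\{B(t):0\le t\le1\}$, and the limit is independent of this process.*

To pass to data we use an invariance principle with a rate. The LRV $\sigma^2(t)$ may drift and jump.

**Assumption 1.** The function $\sigma:[0,1]\to(0,\infty)$ is bounded away from zero and is Lipschitz on each interval of a finite partition. For some $\zeta\in(0,1/2)$ and each $n$, the noise can be coupled with a Brownian motion $B$ so that
$$
\max_{k\le n}\Big|n^{-1/2}\sum_{i\le k}Z_i-F(k/n)\Big|=O_p(n^{-\zeta}),\qquad F(t)=\int_0^t\sigma\,dB.
$$
The trimming $\epsilon=\epsilon_n$ tends to zero, and $\epsilon_n\ge n^{-\nu}$ for some $\nu<2\zeta$.

For example, let $Z_i=\sigma(i/n)\eta_i$, where the partial sums of the $\eta_i$ are within $O_p(n^{1/p})$ of a Brownian motion. Summation by parts gives $\zeta=1/2-1/p$. Such couplings exist for i.i.d. variables with $p>3$ moments (Komlós et al., 1976) and under physical dependence conditions (Berkes et al., 2014).

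Fix $\alpha\in(0,1)$. Let $c_{n,\alpha}$ be the $(1-\alpha)$-quantile of $T_n$ for i.i.d. $N(0,1)$ data, computed with the same $\epsilon_n$.

**Theorem 3 (Null distribution under a time-varying LRV).** *Under Assumption 1 and $H_0$,*
$$
(T_n-\operatorname{med}\mathbb T_{\epsilon_n})/a_N\xrightarrow{d}\Lambda-\operatorname{med}\Lambda
\qquad\text{and}\qquad P(T_n>c_{n,\alpha})\to\alpha .
$$

Under the alternative, $M$, the $\pi_j$ and the $\Delta_j$ may depend on $n$. Define
$$
\delta_j=\min(\pi_j-\pi_{j-1},\pi_{j+1}-\pi_j),\qquad 
\mathcal E_j=\sqrt{n\delta_j}\,|\Delta_j|,\qquad 
\mathcal E=\sum_{j:\,\delta_j\ge4\epsilon_n}\delta_j\mathcal E_j .
$$

**Theorem 4 (Power).** *Suppose that Assumption 1 holds.*

*(i) If $M\le\epsilon_n^{-r}$ for some $r\in(0,1)$ and $\mathcal E/\ell\to\infty$, then $P(T_n>c_{n,\alpha})\to1$.*

*(ii) If $M=1$ and $\sqrt n\,|\Delta_1|/\ell\to0$, then $P(T_n>c_{n,\alpha})\to\alpha$.*

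For one CP at a fixed relative position, the detection rate of the test is therefore exactly $n^{-1/2}\log\log(1/\epsilon_n)$. With $\epsilon_n=n^{-\nu}$, the test detects $M\le n^{r\nu}$ evenly spaced changes of size $\Delta$ whenever $n\Delta^2/M\gg(\log\log n)^2$.

**Remark 1 (Origin of the index one).** The following heuristic is not used in the proofs. A window of width $\delta$ beats all finer windows with probability roughly $1/N$. It then raises the integral (3) by an amount proportional to $\delta$. There are about $1/\delta$ such windows, so the expected number of contributions above $x$ is proportional to $1/x$. This is the Lévy tail of $\Lambda$. Wide windows almost never win, and $\sigma$ is nearly constant on narrow ones, which explains Theorem 3.

**Remark 2 (Combining two trimmings).** Suppose that $\sigma$ is constant. By the last assertion of Theorem 2, the present test and the original fixed-$\epsilon$ test are asymptotically independent under $H_0$. Running each at level $1-\sqrt{1-\alpha}$ gives overall asymptotic level $\alpha$, and consistency whenever either test is consistent.

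## 4 General framework for means of multiscale maxima

Let $\Phi\ge0$ be a measurable functional on $C[-1,1]$, and put
$$
T(t,\delta)=\Phi\big(x\mapsto\delta^{-1/2}\{B(t+\delta x)-B(t)\}\big),\qquad 
m(N)=E\sup_{1\le\delta\le e^N}T(0,\delta).
$$
In this section, $S_N$ denotes the integral (3) with $T$ in place of $R^2$.

**Theorem 5 (General limit theorem).** *Suppose that $T$ is almost surely continuous and $E\sup_{1\le\delta\le e}T(0,\delta)^2<\infty$. Suppose also that, for a slowly varying $\psi$ with $\liminf_{N\to\infty}\psi(N)>0$,*
$$
\{m(\kappa N)-m(N)\}/\psi(N)\to\log\kappa\qquad\text{for every }\kappa>0.\tag{4}
$$
*Then, with $a_N=\psi(N)/N$,*
$$
(S_N-\operatorname{med}S_N)/a_N\xrightarrow{d}\Lambda-\operatorname{med}\Lambda .
$$
*If $\Phi$ is unchanged when a linear function is added to its argument, the convergence is joint with $\{B(t):0\le t\le1\}$ and the limit is independent of this process.*

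Condition (4) concerns one expectation at one location. Nothing is required about how large values of $T$ cluster across locations.

**Example 1 (Other powers of the score).** One may average $R^q$ instead of $R^2$.

**Corollary 1.** *For $T=R^q$ with $q\ge1$, Theorem 5 applies with $a_N=q\ell^{q-1}/N$.*

**Example 2 (Other change detecting processes).** Cheng and Chan allow any process $D_n$ in place of $C_n$. Write $T_n^{(D)}$ for the resulting statistic (2). One choice is the Wilcoxon process
$$
D_n(k)=n^{-3/2}\sum_{i\le k<j}\big(1_{\{X_i\le X_j\}}-\tfrac12\big).
$$

**Corollary 2.** *Let $F$, $\zeta$ and $\epsilon_n$ be as in Assumption 1. If*
$$
\max_{0\le k\le n}|D_n(k)-F(k/n)+(k/n)F(1)|=O_p(n^{-\zeta}),
$$
*then the conclusions of Theorem 3 hold for $T_n^{(D)}$. In particular, they hold for the Wilcoxon process of i.i.d. continuous data whenever $n^{-\nu}\le\epsilon_n\to0$ for some $\nu<1$. No moments are needed in that case.*

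## 5 Discussion and implementation

### 5.1 Comparison with existing results

Zhao et al. (2022) point out that fixed trimming bounds the number of CPs by $1/\epsilon$. For the testing problem, Theorem 4 allows this bound to grow polynomially.

Heinrichs (2025) treats a time-varying LRV with a self-normalizer based on blocks. Heinrichs and Mies (2026) note that the existing localized tests, including the LSN test, require stationarity. They construct a different statistic from functionals that are invariant under time changes. Their assumption on the variance is weaker than ours. Their theorem bounds the asymptotic size by $\alpha$ and gives consistency against a fixed step function. Theorems 3 and 4 give size exactly $\alpha$, allow a growing number of CPs, and identify the detection rate for one CP.

Multiscale scans (Dümbgen and Spokoiny, 2001; Köhne and Mies, 2025) remain better suited to one short anomaly, since $\mathcal E$ weights each CP by its spacing. Kutta and Shao (2026) control self-normalized statistics uniformly over sample sizes through confidence sequences. We know of no earlier extreme-value law with exact constants for the ratio (1).

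The closest probabilistic relatives of Theorem 5 concern records in trees with independent labels. Janson (2004) found periodic variants of a 1-stable law for complete binary trees, and Holmgren (2011) found 1-stable limits for split trees. The mechanism in Remark 1 is the one at work there. Those proofs reduce to triangular arrays of independent terms, whereas our windows overlap and we use an exact splitting identity.

Two further ideas are borrowed. Our tightness argument is in the spirit of Dekking and Host (1991). The proof of Theorem 1 computes a hitting probability as a ratio of expected occupation times, as in Aldous (1989) and Berman (1992).

### 5.2 Finite-$n$ critical values

The expansion of the median in Theorem 2 is much coarser than $a_N$, so it cannot be used for calibration. We prove no rate of convergence, expect the rate to be slow, and report no simulations. The value $c_{n,\alpha}$ should be simulated from Gaussian white noise, for which the $O(n^2)$ recursion of Cheng and Chan applies. Theorem 3 shows that this simulated value is asymptotically correct for dependent, heteroskedastic data, even though the null distribution concentrates on a shrinking interval.

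## 6 Conclusion

Under vanishing trimming, (i) the root of the LSN score has a Gumbel limit with explicit constants; (ii) the averaged score has a Landau limit; (iii) this limit is free of a time-varying LRV; and (iv) polynomially many CPs become detectable, at a rate that is sharp for this test when $M=1$. Long-range dependence is not covered, because the splitting identity uses independent increments.

## Appendix A Proofs of theorems

### A.1 Preliminary bounds

The constants $c,C>0$ do not depend on $n$, $N$ or $u$. The map $f\mapsto A_f$ is linear and $U_f$ is a seminorm. Both vanish on affine functions, and $|A_f|+U_f\le6\delta^{-1/2}\sup|f|$, the supremum being over the window. The Riemann-sum versions have the same properties. For $u\ge1$,
$$
|A_f|\le u,\quad U_f\ge\frac1u,\quad |A_f-A_g|+|U_f-U_g|\le\eta\le\frac1{2u}
\quad\Longrightarrow\quad|R_f-R_g|\le4u^3\eta.\tag{A.1}
$$

A *cell* is a set of windows $\{(t,\delta):|t-t_0|\le h,\ h\le\delta\le eh\}$. Extend $\sigma$ to $\mathbb R$ with values in its range. To each cell attach
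$$
\Xi=\sup_{\text{cell}}\max\big(|A_F|,\,U_F,\,1/U_F^+,\,1/U_F^-\big).
$$
The case $\sigma\equiv1$ gives the corresponding variable for $B$.

**Lemma 1.** *Uniformly over cells, $P(\Xi>u)\le Ce^{-cu^2}$.*

*Proof.* By scaling, take $t_0=0$ and $h=1$. Only the upper and lower bounds of $\sigma$ will be used. The process $F$ is a Brownian motion run with a Lipschitz clock. Its Hölder-$1/3$ seminorm $H$ on $[-4,4]$ therefore satisfies $P(H>u)\le Ce^{-cu^2}$. On the cell, $A_F$ and $U_F^\pm$ are bounded by $CH$ and are Hölder-$1/3$ in $(t,\delta)$ with constant $CH$.

For $B$, the sine expansion of the bridge gives $E\exp\{-v^2(U^\pm)^2/2\}=(v/\sinh v)^{1/2}$. Chernoff's bound yields $P(U^\pm\le x)\le Ce^{-c/x^2}$. Now $F$ has the law of $(\inf\sigma)B$ plus an independent process. A shift cannot increase the centered Gaussian measure of a symmetric convex set (Anderson, 1955), so the same bound holds for $U_F^\pm$. Apply it with $x=2/u$ on a grid of mesh $cu^{-6}$, and interpolate on the event $\{H\le u\}$. ∎

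### A.2 Proof of Theorem 1

Put
$$
p(u)=\sqrt{8u/\pi}\,e^{-u},\qquad\lambda(u)=\frac{u^2p(u)}{3\log u}.
$$
Then $N\lambda(b_N+x)\to e^{-x}$.

**Lemma 2.** *As $u\to\infty$, $P(\rho_L\ge u)\le\{1+o(1)\}\lceil L\rceil\lambda(u)$ uniformly in $L\ge1$. Also $P(\rho_L\ge u)\ge\{1-o(1)\}L\lambda(u)$ uniformly in $1\le L\le u^3$.*

*Proof.* The process $W_s=2^{-1/2}(B(s)+B(-s),\,B(s)-B(-s))$ is a planar Brownian motion. Let $(\mathcal F_s)$ be its filtration. At the window $(0,s)$, $A_s$ is the first coordinate of $W_s/\sqrt s$, and
$$
s^2U_s^2=\int_0^s|W_r-(r/s)W_s|^2dr .
$$
Let $Q_s=\min_{\beta\in\mathbb R^2}\int_0^s|W_r-r\beta|^2dr$. The minimizer is $\beta_s=3s^{-3}\int_0^srW_r\,dr$. With $G_s=W_s-s\beta_s$, orthogonality gives $s^2U_s^2=Q_s+s|G_s|^2/3$. Define
$$
y_s=\frac12\Big(A_s^2-\frac{u^2Q_s}{s^2}\Big),\qquad z_s=\frac{u^2|G_s|^2}{6s}.
$$
Then $A_s^2-u^2U_s^2=2(y_s-z_s)$, so $R_s\ge u$ if and only if $z_s\le y_s$. The processes $A,U,y,z$ and the measure $ds/s$ are invariant under Brownian scaling.

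*Step 1: one width.* Expand the bridge $W_r-rW_1$ in sines. For i.i.d. $N(0,I_2)$ vectors $\xi_k$, independent of $W_1$,
$$
U_1^2=\sum_{k\ge1}\frac{|\xi_k|^2}{k^2\pi^2},\qquad 
G_1=3\sqrt2\sum_{k\ge1}\frac{(-1)^k\xi_k}{k^2\pi^2}.
$$
Let $\tilde P$ have density $e^{-u^2U_1^2/2}\sinh(u)/u$. Under $\tilde P$ the $\xi_k$ are independent centered normal vectors with coordinate variances $k^2\pi^2/(k^2\pi^2+u^2)$. Hence $z_1$ is exponential with mean
$$
6\sum_{k\ge1}\frac{u^2}{k^2\pi^2(k^2\pi^2+u^2)},
$$
which increases to $1$. Also $uU_1^2$ has mean $1+O(1/u)$ and variance $O(1/u)$. Thus $\tilde P(|uU_1^2-1|>u^{-1/8})=O(u^{-3/4})$.

Fix $a>0$ and $v\in\mathbb R$. The event $y_1\ge v$ means $A_1^2\ge w$, where $w=u^2U_1^2-2z_1+2v$. Given the bridge, its probability is at most $e^{-w/2}$. When $z_1\le a$ and $|uU_1^2-1|\le u^{-1/8}$, this probability is asymptotic to $\{2/(\pi u)\}^{1/2}e^{-w/2}$. Since $\tilde E(e^{z_1};z_1\le a)\to a$, we obtain
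$$
P(z_1\le a,\ y_1\ge v)\sim ae^{-v}p(u).\tag{A.2}
$$
The same computation gives (A.2) with the added restriction $u/2\le A_1^2\le2u$. It also gives $P(y_1-z_1\ge-1,\ z_1\ge x)\le Cue^{-u-x}$ for $x\ge0$.

If the Hölder-$1/3$ seminorm of $W$ on $[0,e]$ is at most $u$, then $y$ and $z$ are Hölder-$1/3$ on $[1,e]$ with constant $Cu^4$. A union bound on a grid of mesh $u^{-15}$ therefore shows that
$$
P\big(R_s\ge u\text{ and }z_s>\log^2u\text{ for some }s\in[1,e]\big)=o(e^{-u}).\tag{A.3}
$$
By the reflection principle, $P(\sup_{s\le e}|W_s|^2>20u)=o(e^{-u})$ as well.

*Step 2: the conditional law of $G$.* Integration by parts gives $G_s=\frac12\int_0^s(3r^2/s^2-1)\,dW_r$. Let $s=1+h$. Given $\mathcal F_1$, the vector $G_s$ is $N(g_h,v_hI_2)$, where
$$
g_h=s^{-2}G_1-\tfrac12(1-s^{-2})W_1,\qquad ch\le v_h\le h,\qquad v_h\sim h\ \text{ as }h\downarrow0.\tag{A.4}
$$
The event $z_s\le a$ says that $G_s$ lies in the centered disc of area $6\pi as/u^2$.

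*Step 3: upper bound.* By stationarity and a union bound, it suffices to take $L=1$. Fix $\iota\in(0,1/2)$ and let $\tau=\inf\{s\ge1:R_s\ge u\}$. By Step 1, the event
$$
\Omega=\{\tau\le e,\ z_\tau\le\log^2u,\ |W_\tau|^2\le20u\}
$$
has probability $P(\tau\le e)-o(e^{-u})$. On $\Omega$, condition on $\mathcal F_\tau$ and rescale time so that $\tau=1$.

Let $u^{-2+\iota}\le h\le u^{-1-\iota}$. Every point of the disc $\{z_s\le1\}$ is within $C(u^{-1}\log u+h\sqrt u)=o(\sqrt h)$ of $g_h$. Hence, uniformly,
$$
P(z_s\le1\mid\mathcal F_1)\sim 3/(u^2h)\ge1/u.
$$
Except with conditional probability $C\exp(-cu^{\iota/2})$, we have $|W_r-W_1|\le u^{-1/2-\iota/4}$ on $[1,s]$. Then $A_s^2=A_1^2+o(1)$. Taking $\beta=\beta_1$ in the definition of $Q_s$ also gives
$$
Q_s\le Q_1+h\big(u^{-1/2-\iota/4}+|G_1|+h|\beta_1|\big)^2=Q_1+o(u^{-2}).
$$
So $y_s\ge y_1-o(1)\ge-\iota$. Integrating over $h$ and returning to the original time scale,
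$$
E\int_1^{e+\iota}1_{\{z_s\le1,\ y_s\ge-\iota\}}\frac{ds}s\ \ge\ P(\Omega)\{1-2\iota-o(1)\}\frac{3\log u}{u^2}.
$$
By (A.2), the left side is asymptotic to $e^\iota\log(e+\iota)\,p(u)$. Let $\iota\downarrow0$.

*Step 4: lower bound.* The event
$$
\Gamma_s=\{z_s\le\iota\le y_s,\ u/2\le A_s^2\le2u\}
$$
implies $R_s\ge u$. Let $\tau'$ be the first $s\ge1$ at which it occurs. Condition on $\mathcal F_{\tau'}$ and rescale so that $\tau'=1$. Then $|G_1|\le C/u$, $|W_1|^2\ge u/2$ and $A_1^2\le2u$. We claim that
$$
P(\Gamma_{1+h}\mid\mathcal F_1)\le
\begin{cases}
1,&h\le u^{-2},\\
\{1+o(1)\}\,3\iota/(u^2h),&u^{-2}\le h\le u^{-1},\\
C(1+h)(u^2h)^{-1}e^{-cu\min(h,1/h)},&u^{-1}\le h\le u,\\
Ce^{-cu},&h\ge u.
\end{cases}
$$
The second line is the area of the disc times the maximal density. In the third range, (A.4) puts $g_h$ at distance at least $c\sqrt u\min(h,1)$ from the disc. In the fourth, $A_s$ is conditionally normal with absolute mean at most $\sqrt2$ and variance at most $1$.

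Integrate against $ds/s$ over $[1,e^L]$. The second range gives $\{1+o(1)\}3\iota u^{-2}\log u$, and the others give $O(u^{-2})$. By (A.2),
$$
L\iota e^{-\iota}p(u)\sim E\int_1^{e^L}1_{\Gamma_s}\frac{ds}s\le\{1+o(1)\}\,P(\tau'\le e^L)\,\frac{3\iota\log u}{u^2}.
$$
Let $\iota\downarrow0$. ∎

*Proof of Theorem 1.* Let $\ell/2\le u\le2\ell$ and $s_j=e^{j(u+u^2)}$. Block $j$ consists of the widths in $[e^us_j,s_{j+1}]$. There are $\{1+o(1)\}N/u^2$ blocks in $[1,e^N]$. By Lemma 2, the probability that $R\ge u$ at some width in $[1,e^N]$ outside these blocks is $O\{N\lambda(u)/u\}$.

Recompute the maximum over block $j$ after setting the increments of $B$ on $[-s_j,s_j]$ to zero. The modified maxima are i.i.d. Except with probability $Ce^{-cu^2}$, we have $\sup_{|r|\le s_j}|B(r)|\le u\sqrt{s_j}$, and $\Xi\le u$ on the $O(u^2)$ cells covering the block. By (A.1), the modification then changes the maximum by at most $24u^4e^{-u/2}\le1/u$.

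Since $\lambda(u\pm2/u)\sim\lambda(u)$, Lemma 2 gives, uniformly in $u$,
$$
P(R<u\text{ on all blocks})=\exp[-\{1+o(1)\}N\lambda(u)]+O(Ne^{-cu^2}).\tag{A.5}
$$
Taking $u=b_N+x$ proves the Gumbel limit. It also follows that
$$
P(\rho_N\le\theta\ell)=O(N^{-10})\qquad\text{for each }\theta<1.\tag{A.6}
$$
Finally, $N\lambda(b_N+x)\le Ce^{-x/2}$ for $x\ge0$, and $N\lambda(b_N-x)\ge ce^{x/2}$ for $0\le x\le b_N-\ell/2$. Together with Lemma 2, (A.5) and (A.6), these inequalities bound every moment of $|\rho_N-b_N|$ uniformly in $N$. Hence the moments converge. ∎

### A.3 Proofs of Theorems 5 and 2

*Proof of Theorem 5.* Note that $a_N\ge c/N$ and $m(N)=O(N)$.

*Step 1: expected increments.* The process $\chi(s)=T(0,e^s)$ is stationary, so
$$
m(x+h)-m(x)=E\Big(\sup_{[0,h]}\chi-\sup_{[-x,0]}\chi\Big)^+
$$
is nonincreasing in $x$. Since $m$ is continuous, it is concave. Let $m'$ be its right derivative. Concavity gives $m(\kappa N)-m(N)\le(\kappa-1)Nm'(N)$ for all $\kappa>0$. Letting $\kappa\to1$ from both sides in (4) shows that $m'(N)\sim a_N$. By slow variation, $m'(x)\sim a_N$ whenever $x/N\to1$.

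Set $m=0$ on $(-\infty,0)$. Then
$$
ES_N=\int_0^1m\big(N+\log\{t\wedge(1-t)\}\big)\,dt.\tag{A.7}
$$
Locations with $t\wedge(1-t)<e^{-\sqrt N}$ contribute $o(a_N)$. Hence, uniformly in $|x|,|y|\le4\log N$,
$$
E(S_{N+y}-S_{N+x})=(y-x)a_N\{1+o(1)\}+o(a_N).\tag{A.8}
$$

*Step 2: splitting.* For an integer $K\ge2$, let $d(t)$ be the distance from $t$ to $\{0,1/K,\dots,1\}$. Define $S_{N,K}$ like $S_N$, but with the restriction $\delta\le d(t)$. Then $S_{N,K}\le S_N$. Rescaling the $K$ pieces of $B$ gives
$$
S_{N,K}=\frac1K\sum_{i=1}^KS^{(i)}_{N-\log K},\tag{A.9}
$$
where the processes $S^{(i)}$ are independent copies of $S$.

*Step 3: for fixed $h>0$, $(S_{N+h}-S_N)/a_N\to h$ in $L^1$.* Take $K=\lceil N^3\rceil$. At a location $t$, the gain from admitting the widths in $[e^{-N-h},e^{-N}]$ is at most the supremum of $T$ over these widths. That supremum has a second moment bounded uniformly in $N$ and $t$. If $d(t)\ge e^{-N}$, the gain can only increase when the widths above $d(t)$ are removed. Therefore
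$$
S_{N+h}-S_N\le S_{N+h,K}-S_{N,K}+r_N,\qquad r_N\ge0,\quad Er_N\le CKe^{-N}.
$$
By (A.8) and (A.9), $S_{N+h,K}-S_{N,K}$ has mean $\{h+o(1)\}a_N$ and variance $O(1/K)=o(a_N^2)$. Thus $E(S_{N+h}-S_N-ha_N)^+=o(a_N)$. The mean of $S_{N+h}-S_N-ha_N$ is also $o(a_N)$, which proves the claim.

*Step 4: for fixed $K$, $(S_N-S_{N,K})/a_N\to0$ in probability.* The integrand of $S_N-S_{N,K}$ is nonnegative and has mean at most $m(N)-m(N+\log d(t))$. By Step 1, the locations with $d(t)<\eta$ contribute in expectation at most
$$
2a_N\int_{\{d<\eta\}}\log\{1/d(t)\}\,dt+o(a_N).
$$
The integral tends to zero with $\eta$.

Now fix $\eta$. By continuity, the event that $T\le x$ on $[0,1]\times[\eta,1]$ has probability close to one for large $x$. On this event, the integrand at a location with $d(t)\ge\eta$ is at most
$$
\sup_{e^{-N}\le\delta\le1}(T\wedge x)-\sup_{e^{-N}\le\delta\le\eta}(T\wedge x).
$$
This has mean $m_x(N)-m_x(N+\log\eta)$, where $m_x$ is the function $m$ for $T\wedge x$. Since $m_x$ is concave, nondecreasing and bounded, $m_x'(N)=o(1/N)=o(a_N)$. Let $N\to\infty$, then $x\to\infty$, then $\eta\to0$.

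*Step 5: tightness.* Let $Y_N=(S_N-\operatorname{med}S_N)/a_N$. Define $Y_N^{(i)}$ in the same way from $S_N^{(i)}$, and let $\bar Y_N$ be the mean of these $K$ independent copies. For fixed $K$,
$$
Y_N=\bar Y_N-I_N+J_N,\tag{A.10}
$$
where
$$
I_N=\frac1{Ka_N}\sum_{i=1}^K\big(S_N^{(i)}-S^{(i)}_{N-\log K}\big)\ge0,\qquad J_N=\frac{S_N-S_{N,K}}{a_N}\ge0.
$$
By Steps 3 and 4, $I_N\to\log K$ in $L^1$ and $J_N\to0$ in probability. Taking expectations in (A.10) shows that $EJ_N=EI_N$.

Take $K=2$ and subtract from (A.10) an independent copy of itself. Let $V,V_1,V_2$ be the resulting symmetrizations of $Y_N,Y_N^{(1)},Y_N^{(2)}$. Then
$$
E|V|\le\tfrac12E|V_1+V_2|+4EI_N .
$$
For independent symmetric variables, $E|V_1+V_2|=E\max(|V_1|,|V_2|)$. Hence
$$
yP(|V|\ge y)^2\le E\min(|V_1|,|V_2|)\le8EI_N=O(1).
$$
Since $Y_N$ has median zero, $P(|Y_N|\ge y)\le2P(|V|\ge y)$. So $(Y_N)$ is tight.

*Step 6: stability.* Let $Y$ be a subsequential limit. By (A.10), the mean of $K$ independent copies of $Y$ has the law of $Y+\log K$, for every $K$. So $Y$ is nondegenerate and stable of index one. Every such law is continuous and satisfies
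$$
\log Ee^{isY}=i\mu s-\frac\pi2(c_++c_-)|s|-i(c_+-c_-)s\log|s|,\qquad c_\pm=\lim_{x\to\infty}xP(\pm Y>x);
$$
see Samorodnitsky and Taqqu (1994, Sections 1.1–1.2). Averaging $K$ copies shifts this law by $(c_+-c_-)\log K$. Therefore $c_+-c_-=1$.

*Step 7: $c_-=0$.* Take $K=2$ and $x>0$, and let $\phi(y)=(-x-y)^+$. Since $I_N,J_N\ge0$,
$$
\phi(Y_N)\le\phi(\bar Y_N-I_N)\le\phi(\bar Y_N)+I_N1_{\{\bar Y_N-I_N\le-x\}}.
$$
Consequently,
$$
E\Big\{\tfrac12\phi(Y_N^{(1)})+\tfrac12\phi(Y_N^{(2)})-\phi(\bar Y_N)\Big\}\le E\big(I_N1_{\{\bar Y_N-I_N\le-x\}}\big).
$$
The expression in braces is nonnegative by convexity. It is at least $x/2$ when $Y_N^{(1)}\le-2x$ and $Y_N^{(2)}\ge0$, and the latter event has probability at least $1/2$. Passing to the limit gives
$$
\frac x4P(Y\le-2x)\le(\log2)\,P(Y\le-x).
$$
Letting $x\to\infty$ yields $c_-=0$. So $Y$ is a translate of $\Lambda$. Its median is zero, which determines it uniquely.

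Finally, suppose that $\Phi$ is unchanged by linear functions. Then $\bar Y_N$ depends only on the $K$ Brownian bridges, so it is independent of $\{B(i/K)\}_{i\le K}$. By (A.10), in any joint limit of $(Y_N,B)$ the first component is independent of these values. This holds for every $K$, so it is independent of $B$ on $[0,1]$. ∎

*Proof of Theorem 2.* By Lemma 1, $T=R^2$ satisfies the continuity and moment conditions of Theorem 5. By Theorem 1,
$$
m(N)=b_N^2+2\gamma b_N+o(\ell).\tag{A.11}
$$
Since $b_{\kappa N}-b_N\to\log\kappa$, condition (4) holds with $\psi(N)=2\log N$. Theorem 5 gives the limit for $S_N$.

For the median, take $K=\lceil N^3\rceil$. By (A.8) and (A.9), $E|S_N-S_{N,K}|=O(a_N\ell)$ and $\operatorname{Var}S_{N,K}=O(N/K)$. So $\operatorname{med}S_N=ES_N+o(1)$. By (A.7), $ES_N$ lies between $(1-2e^{-\sqrt N})\,m(N-\sqrt N)$ and $m(N)$, and both have the expansion (A.11). The factor $(1-2\epsilon)^{-1}$ changes $S_N$ and its median by $O_p(\epsilon\ell^2)=o_p(a_N)$. ∎

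### A.4 Proofs of Theorems 3 and 4

**Lemma 3.** *Let $f(t)=F(t)+\vartheta(t-t_*)^+$, where $t_*\in[0,1]$ and $\vartheta$ may depend on $N$, and $\vartheta=o(\ell)$. Then $S_N(f)-S_N(B)=o_p(a_N)$.*

*Proof.* The drift is affine on at least one half of every window. Hence, on each cell,
$$
|A_f|\le\Xi+|\vartheta|\sqrt\delta,\qquad U_f\ge1/\Xi,\qquad R_f\le\Xi^2+|\vartheta|\sqrt\delta\,\Xi.\tag{A.12}
$$
In particular, $E\sup_{\epsilon\le\delta\le1}R_f(t,\delta)^4\le CN\ell^4$ for each $t$. The same bounds hold for $B$.

Let $d(t)$ now be the distance from $t$ to the finite set consisting of $0$, $1$, $t_*$ and the partition points of $\sigma$. Locations with $d(t)<N^{-2}$ contribute $O(N^{-3/2}\ell^2)=o(a_N)$ in expectation, and we discard them. Fix a small $\theta\in(0,1)$. Call a window *fine* if $\epsilon\le\delta\le\min\{N^{-\theta},d(t)\}$, and *coarse* if it is wider.

The coarse windows are covered by $O(N^\theta+\ell)$ cells. By Lemma 1, if $\theta$ is small enough, then $\Xi^2\le\ell/4$ on all of them with probability tending to one. Moreover, $O(e^j)$ cells cover the windows of width about $e^{-j}$, so Lemma 1 gives $\sup\sqrt\delta\,\Xi=O_p(1)$. By (A.12), with probability tending to one, $R_f$ and $R_B$ are at most $\ell/2$ on all coarse windows.

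Let $\varrho_f(t)$ and $\varrho_B(t)$ be the suprema of $R_f$ and $R_B$ over the fine windows at $t$. On the event just described, the integrands of $S_N(f)$ and $S_N(B)$ differ by at most
$$
|\varrho_f^2-\varrho_B^2|+\ell^2\,1_{\{\min(\varrho_f,\varrho_B)\le\ell/2\}}.\tag{A.13}
$$
It suffices to show that (A.13) has mean $o(a_N)$, uniformly in $t$.

On fine windows the drift is affine, so $R_f=R_{F/\sigma(t)}$. The increments of $F/\sigma(t)-B$ from $t$ form, on each side of $t$, a Gaussian martingale with variance at most $C\delta^3$ at distance $\delta$. Apply the maximal inequality and Lemma 1 at $O(N)$ geometrically spaced widths. Except with probability $CNe^{-c\ell^2}$, these increments are at most $\ell\delta^{3/2}$ on every fine window, and $\Xi\le\ell$ for $B$ on the corresponding cells. By (A.1), we then have
$$
R_B\le\ell^2,\qquad|R_F-R_B|\le24\ell^4\delta\qquad\text{on all fine windows at }t.\tag{A.14}
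$$
By (A.6), except with probability $O(N^{-10})$, also
$$
\sup_{\epsilon\le\delta\le N^{-2}}R_B(t,\delta)\ge(1-\theta/2)\ell.
$$
The two exceptional events contribute $o(a_N)$ to the mean of (A.13), by the Cauchy–Schwarz inequality.

Outside them, the indicator in (A.13) vanishes and the first term is at most $C\ell^6N^{-\theta}$. This bound improves to $C\ell^6N^{-2}$ unless $R_B(t,\delta)\ge(1-\theta/2)\ell-1$ for some $\delta\in[N^{-2},1]$. Indeed, otherwise both suprema are attained at widths at most $N^{-2}$. By Lemma 2, such a $\delta$ exists with probability at most $N^{-1+\theta/2+o(1)}$. The remaining mean is therefore at most
$$
N^{-2+o(1)}+N^{-1-\theta/2+o(1)}=o(a_N).\qquad\blacksquare
$$

*Proof of Theorems 3 and 4(ii).* Take $f$ as in Lemma 3, with $\vartheta=\sqrt n\Delta_1$ and $t_*=\pi_1$, or with $\vartheta=0$ under $H_0$. Up to an affine function, $C_n(k)$ is within $O_p(n^{-\zeta})$ of $f(k/n)$, uniformly in $k$. The oscillation of $f$ over distances $O(1/n)$ is $O_p(n^{-1/2}\log n)$.

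Compare a discrete window with a continuous one whose center and width differ from it by $O(1/n)$. The values of $A$ and $U$ differ by
$$
O_p(\epsilon^{-1/2}n^{-\zeta})=O_p(n^{-c}),\tag{A.15}
$$
uniformly over windows. By Lemma 1, with probability tending to one, $\Xi\le\log n$ on the $O(n)$ cells covering all windows. By (A.12) and (A.1), the values of $R^2$ then differ by $O_p(n^{-c})$, with a smaller $c$, and are $O_p(\log^4n)$.

For $k=\lfloor nt\rfloor$, the admissible discrete and continuous widths are within Hausdorff distance $O(1/n)$, except for a set of $t$ of measure $O(1/n)$. It follows that
$$
T_n=\{1+O(\epsilon)\}S_N(f)+O_p(n^{-c}).
$$
Since $N\le\log n$, Lemma 3 gives $T_n=\mathbb T_\epsilon+o_p(a_N)$, and Theorem 2 yields the Landau limit.

This applies in particular to i.i.d. $N(0,1)$ data. The distribution function of $\Lambda$ is continuous and strictly increasing. So $(c_{n,\alpha}-\operatorname{med}\mathbb T_\epsilon)/a_N$ converges to the $(1-\alpha)$-quantile of $\Lambda-\operatorname{med}\Lambda$, and $P(T_n>c_{n,\alpha})\to\alpha$. ∎

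*Proof of Theorem 4(i).* We have $c_{n,\alpha}=b_N^2+O(\ell)$, so it suffices to prove that $(T_n-b_N^2)/\ell\to\infty$ in probability. Write
$$
T_n(k)=\min\{T_n(k),b_N^2\}+\{T_n(k)-b_N^2\}^+.
$$

*The first term.* Fix $r'\in(r,1)$. Apart from a fraction $O(\epsilon^{r'-r})$, the points $k/n$ are farther than $2\epsilon^{r'}$ from $0$, $1$, the CPs and the partition points of $\sigma$. For these points, (A.15) applied to the noise gives, uniformly,
$$
T_n(k)\ge\varrho_k^2-o_p(1),\qquad \varrho_k=\sup_{\epsilon\le\delta\le\epsilon^{r'}}R_F(k/n,\delta).
$$
Since $b_{(1-r')N}=b_N+O(1)$, Theorem 1 and (A.14) give $E(b_N-\varrho_k)^+\le C$. The first term therefore averages to at least $b_N^2-O_p(\ell)$.

*The second term.* Let $\mathcal J=\{j:\delta_j\ge4\epsilon,\ \mathcal E_j\ge\mathcal E/2\}$. Since $\sum_j\delta_j\le1$, we have $\sum_{j\in\mathcal J}\delta_j\mathcal E_j\ge\mathcal E/2$. For $j\in\mathcal J$, there are at least $n\delta_j/\mathcal E_j$ indices $k$ with $|k-k_j|\le n\delta_j/\mathcal E_j$. For large $n$ we have $\mathcal E_j\ge8$, so these sets of indices are disjoint.

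For such a $k$, the window with $d+1=\lceil n\delta_j/2\rceil$ is admissible and contains only the CP $k_j$. By (1), the signal alone has $|A|\ge3\mathcal E_j/8$ and $U\le\sqrt2$ on this window. Let $\Xi_j$ belong to the cell with $t_0=\pi_j$ and $h=\delta_j/2$. By (A.15), with probability tending to one, the noise alone has $|A|,U\le\Xi_j+1$ for all these $j$ and $k$. Hence
$$
T_n(k)\ge c\,\mathcal E_j^2(\Xi_j+3)^{-2}-1.
$$
The second term thus averages to at least
$$
\sum_{j\in\mathcal J}\delta_j\mathcal E_j\Big\{\frac c{(\Xi_j+3)^2}-\frac{C\ell^2}{\mathcal E^2}\Big\}
\ \ge\ \Big\{\frac c{(\bar\Xi+3)^2}-o(1)\Big\}\sum_{j\in\mathcal J}\delta_j\mathcal E_j .
$$
Here $\bar\Xi$ is the average of the $\Xi_j$ with weights proportional to $\delta_j\mathcal E_j$, and we used Jensen's inequality. By Lemma 1, $E\bar\Xi\le C$. Since $\mathcal E/\ell\to\infty$, the result follows. ∎

## Appendix B Proofs of corollaries

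*Proof of Corollary 1.* Lemma 1 gives the continuity and moment conditions. By the moment convergence in Theorem 1,
$$
E\rho_N^q=b_N^q+q\gamma b_N^{q-1}+o(\ell^{q-1}).
$$
So (4) holds with $\psi(N)=q\ell^{q-1}$. ∎

*Proof of Corollary 2.* The proof of Theorem 3 uses $C_n$ only through its distance from $F$ modulo affine functions. This gives the first assertion.

For the Wilcoxon process we may take the $X_i$ to be uniform on $(0,1)$. Write
$$
1_{\{x\le y\}}-\tfrac12=(\tfrac12-x)-(\tfrac12-y)+g(x,y),
$$
where $g$ is bounded and has mean zero in each argument. The first two terms produce the CUSUM process of the bounded variables $\frac12-X_i$. It has the required approximation for every $\zeta<1/2$ (Komlós et al., 1976).

Apply the Marcinkiewicz–Zygmund inequality conditionally in $i$, and then in $j$. This gives $\|\sum_{i\le k<j}g(X_i,X_j)\|_p\le C_pn$ for every $p\ge2$. The remainder of $D_n$ is therefore $O_p(n^{-1/2+1/p})$, uniformly in $k$. Choose $p$ so large that $\nu<1-2/p$. ∎
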